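\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\Pow}{\mathrm{Pow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Trellis Merging: Distortion-Free LLM Watermarking\\
that Keeps pass@$k$ under a Fixed Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present trellis merging, a watermark whose quality guarantee applies to the key that is actually deployed.
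Each answer merges Gaussian keys along a random path in a trellis, and the same path seeds the noise of TextSeal2's copula.
The detector recovers the path by dynamic programming and then runs any existing test.
Generation is stateless and exactly distortion-free, and it keeps the acceptance rate of speculative decoding.

We prove the following for an ideal pseudo-random function, a sampling budget $k$, and fixed $\eps,\delta>0$.
For every model, prompt and verifier, the key changes pass@$k$ by at most $\eps$ in expected absolute value.
The detector scores a number of keys polynomial in $\ln k$, whereas a pool of independent keys needs of order $k$.
It loses only $\ln k+O(1)$ nats of log p-value against a detector that is told the path.
This last guarantee fails with probability at most $\eps$; it covers every key-blind edit after which the linear score still carries $(1+\delta)\ln k+O(\ln\ln k)$ nats.

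The loss is optimal up to the $O(1)$ term, for every model and edit, among stateless key schedules that preserve pass@$k$ for all samplers.
On uniform text it is far below the loss of schemes that randomise token by token, which can keep only an $O(\eps\ln V/\ln k)$ fraction of the entropy as evidence, where $V$ is the vocabulary size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Providers mark the output of large language models by correlating their sampling decisions with a secret key~\cite{aaronson,synthid,textgrain,textseal2}.
The usual assurance that this is harmless is distortion-freeness: averaged over keys, an answer has the model's law.
Users never see this average, because they all share one key.
Under that key, a correct solution that the model finds once in a million attempts may never be produced.
This matters whenever a model is sampled repeatedly, as in best-of-$k$ selection or search against a verifier~\cite{codex,monkeys}.

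TextSeal2~\cite{textseal2} therefore asks that answers stay diverse under a fixed key.
Like TextSeal~\cite{textseal} and textGrain~\cite{textgrain}, it injects fresh randomness at each token, and it reports the resulting trade-off between Self-BLEU and detection.
We ask for more than variety: the deployed key should give each event its true probability, rare events included.
This is equivalent to preserving pass@$k$, the chance that one of $k$ answers is accepted, for every verifier (Proposition~\ref{prop:pass}).
How much detection evidence must a watermark give up for this, and can the detector remain efficient and robust to edits?

Our starting point is an observation of TextSeal2: any number of Gaussian keys merge into one virtual key, at no cost to a detector that holds them all.
If each answer chooses \emph{which} keys to merge, a small stock of keys yields exponentially many virtual keys, and linearity lets the detector search all of them at once.
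These virtual keys are strongly dependent, so it is not clear that they reach rare events.
We show that they sample \emph{every} event almost as well as the same number of independent keys would.

\begin{table}[t]
\centering\small
\caption{Ways to preserve pass@$k$ for all verifiers up to $k=e^L$, at fixed accuracy.
The first row is for uniform text over $V$ tokens (Proposition~\ref{prop:token}).
The last row holds once the linear score carries $(1+\delta)L+O(\log L)$ nats (Theorem~\ref{thm:detect}).}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Method & Evidence & Keys scored \\
\midrule
Fresh randomness at each token & $O(\ln V/L)$ of the entropy at most & $O(1)$ \\
Pool of independent keys & loses $L+O(1)$ nats & $\Theta(e^L)$ \\
\textbf{Trellis merging} & loses $L+O(1)$ nats & $L^{O(1/\delta)}$ \\
\bottomrule
\end{tabular}
\end{table}

Write $L=\ln k$. The paper has three main results (Table~\ref{tab:main}).
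\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Rare events under one key} (Section~\ref{sec:preserve}).
For every model and text length, each event of probability at least $e^{-L}$ keeps its probability up to an expected relative error $\eps$.
For a further $\ln b$ nats and a factor $b$ in time, the chance that the key depresses the event by more than this is $e^{-b}$.
A single key then serves exponentially many prompts and verifiers simultaneously.
\item \textbf{Efficient detection at an additive price} (Section~\ref{sec:detect}).
Above the threshold stated in Table~\ref{tab:main}, any existing test loses $L+O(1)$ nats.
The loss does not depend on the length of the text or on the key-blind edit applied to it.
\item \textbf{A matching converse} (Section~\ref{sec:optimal}).
Every stateless key schedule with the same guarantee loses $L-O(1)$ nats on every instance, whatever its running time.
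No stateless watermark of any design that preserves pass@$k$ keeps more than the answer's surprisal minus $L-O(1)$.
\end{itemize}

\section{Background \& Related work}
\label{sec:background}

\paragraph{Gaussian tables.}
A \emph{table} is a vector $Z$ with one entry for each pair $(\mathbf w,v)$ of a context window and a token.
It is \emph{standard} if its entries are i.i.d.\ $\mathcal N(0,1)$.
We treat the pseudo-random function (PRF) as ideal, so tables with distinct labels are standard and independent.
Gumbel-max sampling~\cite{aaronson} emits $\argmin_v\,(-\ln\Phi(Z_{\mathbf w,v}))/p_v$, where $\vec p$ is the next-token law and $\Phi$ is the normal CDF.
With plain sampling at repeated windows~\cite{synthid}, a standard table gives an answer with the model's law.

We call any randomised procedure that turns a prompt and a table into an answer a \emph{generator}.
An important example is the residual race of TextSeal2.
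On a standard table it is distortion-free and has the acceptance rate of block verification~\cite[Proposition~1]{textseal2},~\cite{block}.

\paragraph{Copula mixing.}
TextSeal2 runs its generator on the table $\rho\,G^\star+\sqrt{1-\rho^2}\,\eta$.
Here $G^\star$ is the normalised sum of a fixed set of keyed tables and $\eta$ is fresh noise.
The copula comes from AutoMark~\cite{automark}, and the merged key from TextSeal2.
The noise supplies all the diversity, and the detector cannot read it.

\paragraph{Detectors.}
A \emph{p-value} is a function $p(Z,y)$ such that $\Prob(p(Z,y)\le\alpha)\le\alpha$ for every fixed text $y$ and every $\alpha$, when $Z$ is standard.
We call $-\ln p$ the \emph{evidence}.
Throughout, we fix a \emph{linear score}
\begin{equation}
\label{eq:linear}
z(Z,y)=\langle Z,u(y)\rangle ,
\end{equation}
where $u(y)$ is a unit vector that depends only on the text.
Its p-value is $\Phi(-z)$, so for large $z$ it carries about $z^2/2$ nats.
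The basic example sums the entries of the $n$ distinct (window, token) pairs of $y$ and divides by $\sqrt n$.
Entropy weights and restriction to a span are also of this form.
TextSeal2 reports that the Gaussian score and its default score detect within two percentage points of each other.

\paragraph{Key pools.}
Key reuse is known to correlate answers~\cite{collisions,solo} and to affect false-positive rates~\cite{valid}.
A standard remedy for the former draws each answer's key from a pool of $N$ independent keys; see~\cite{kuditipudi,aremu,solo} for variants.
The detector tries them all and multiplies its p-value by $N$.
A set of tables of probability $e^{-L}$ contains no key of the pool with probability at least $1-Ne^{-L}$.
So the pool, and the detector's work, must grow like $e^L$.

\paragraph{Undetectable watermarks.}
Christ, Gunn and Zamir~\cite{cgz} seed the watermark with the beginning of the answer, which must then survive unedited.
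Pseudorandom codes~\cite{prc,ideal} tolerate edits and hide the watermark from efficient observers, under hardness assumptions such as learning parity with noise.
They come with their own detectors and their own classes of edits.
Our guarantee is of a different type.
It has inverse-polynomial error, but it covers exponentially rare events and unbounded verifiers, and it retains the evidence of an existing detector up to an optimal additive loss.
Sending a seed through one layer and expanding it into another is an idea we take from~\cite{prc}.

\paragraph{Superposition codes and soft covering.}
Sums of Gaussian vectors, one from each section of a dictionary, are sparse superposition codes~\cite{sparc}.
They attain the Gaussian rate--distortion function~\cite{sparcrd}, and a similar splitting underlies relative entropy coding~\cite{irec}.
Those results concern Euclidean balls and Gaussian targets, whereas the event that a language model solves a problem is an arbitrary set of tables.
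Our analysis combines Hayashi's fractional-moment argument~\cite{hayashi} for soft covering~\cite{wyner} with Gaussian hypercontractivity~\cite{nelson}.
Klartag and Regev~\cite{kr} used hypercontractivity to show that random subspaces sample arbitrary sets.
The trellis is that of a tail-biting convolutional code~\cite{tail}, and its decoding analysis follows Viterbi~\cite{viterbi}.

\section{The trellis watermark}
\label{sec:method}

Trellis merging is a \emph{key schedule}: it decides which table each answer uses, and leaves the generator and the test as they are.
All schemes in this paper are stateless, so answers to a given prompt are i.i.d.\ given the deployed key $K$.
Proofs are in Appendix~\ref{app:proofs} and pseudocode is in Appendix~\ref{app:alg}.

\subsection{Faithfulness under a fixed key}

\begin{definition}
\label{def:faithful}
A random object $Z$ produced from the key $K$ is \emph{$(L,\eps)$-faithful} if every measurable $f$ with values in $[0,1]$ satisfies
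\begin{equation}
\label{eq:faithful}
\E\,\big|\,\E[f(Z)\mid K]-\E f(Z)\,\big|\;\le\;\eps\,\max\{\E f(Z),\,e^{-L}\}.
\end{equation}
\end{definition}

If the table is faithful, so is the answer of any generator to any prompt: take $f(Z)$ to be the expected value of a test of the answer, given the table.

A \emph{verifier} is any procedure, possibly randomised, that accepts or rejects an answer.
If it accepts with probability $A$ given $K$, and $a=\E A$, we set
\[
\pass_K@k=1-(1-A)^k,\qquad \pass@k=1-(1-a)^k .
\]
For a distortion-free scheme, the second quantity is that of the unwatermarked model.

\begin{proposition}[Faithfulness is preservation of pass@$k$]
\label{prop:pass}
If the answer is $(L,\eps)$-faithful, then $\E|\pass_K@k-\pass@k|\le\eps$ for every verifier and every integer $k\le e^L$.
Conversely, if this bound holds for all such verifiers and $k$, the answer is $(L,11\eps)$-faithful.
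\end{proposition}

\subsection{Merging keys along a trellis}
\label{sec:construction}

\paragraph{Parameters.}
Fix a level $L\ge1$, an accuracy $\eps\in(0,\frac12]$, a slack $\lambda\in(0,1]$ and a confidence $b\ge1$.
The copula strength $\rho>0$ satisfies $\frac1{1+\lambda}\le\rho^2\le1$, and its \emph{default} is $\rho^2=\frac1{1+\lambda}$.
Set
\begin{equation}
\label{eq:params}
s=\Big\lceil\frac{(1+\lambda)\rho^2L}{\ln2}\Big\rceil,\qquad
m=\Big\lceil\frac2\lambda\log_2\frac{2s^2}{\eps}\Big\rceil,\qquad
B=\Big\lceil\frac{4b}{\eps^2}\Big(\frac{16}{\eps}\Big)^{1/\lambda}\Big\rceil .
\end{equation}

\paragraph{Keys and paths.}
A \emph{path} is a cyclic bit string $\theta\in\{0,1\}^{\Z_s}$.
Its label at section $\ell\in\Z_s$ is $\theta[\ell]=(\theta_\ell,\dots,\theta_{\ell+m-1})$, with indices modulo $s$.
The key $K$ consists of $B$ independent \emph{banks}.
Bank $i$ has a standard table $G_{i,\ell,c}$ for each section $\ell$ and label $c\in\{0,1\}^m$, and a standard table $\eta_{i,\theta}$ for each path.
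All of them are independent, and their entries are computed by the PRF when needed.

\paragraph{Generation.}
For each answer, draw a bank $i$ and a path $\theta$ uniformly, and run the generator on $Z=Z_{i,\theta}$, where
\begin{equation}
\label{eq:merge}
Z_{i,\theta}=\rho\,G^\star_{i,\theta}+\sqrt{1-\rho^2}\;\eta_{i,\theta},
\qquad
G^\star_{i,\theta}=\frac1{\sqrt s}\sum_{\ell\in\Z_s}G_{i,\ell,\theta[\ell]} .
\end{equation}
This is TextSeal2's copula with two changes.
The path selects the keys to merge, and it also seeds the noise, so a detector that finds the path knows the whole table.
An entry costs $s+1=O(L)$ PRF calls, none of which needs the logits.

There are $N=B\,2^s$ virtual keys, and by \eqref{eq:params},
\begin{equation}
\label{eq:cost}
\ln N\le(1+\lambda)\rho^2L+\ln b+\Big(2+\frac1\lambda\Big)\ln\frac{16}{\eps}.
\end{equation}
At the default $\rho$, this is $L+\ln b+O(1)$ for fixed $\lambda$ and $\eps$.

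\subsection{What one key preserves}
\label{sec:preserve}

The virtual keys of a bank are built from the same few tables.
The next lemma says that their average is nevertheless uniformly integrable, down to the point where only one of the $2^s$ paths is expected to hit the event.

\begin{lemma}[Sampling by a trellis]
\label{lem:moment}
Let $s,m\ge1$ be integers and $\lambda,\rho\in(0,1]$, with $s\ln2\ge(1+\lambda)\rho^2L$.
Let $F$ be a measurable function of a table, with $0\le F\le e^L$ and mean $1$ on a standard table.
Then, for one bank, $W=2^{-s}\sum_\theta F(Z_{i,\theta})$ satisfies
\[
\E W^{1+\lambda}\le 2\cosh\big(s\,2^{-\lambda m/2}\big)-1+\big(e^L2^{-s}\big)^{\lambda}.
\]
\end{lemma}

The bound does not involve the dimension of the table, which is why nothing below depends on the model or on the length of the text.
It rests on a balance between two effects.
By hypercontractivity, each section shared with a path that hits the event raises the chance of another hit by a factor of at most $2$, in the relevant moment.
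In the trellis, each shared section is paid for by a factor $\frac12$ in probability, and each run of shared sections by a further $2^{-m}$.

\begin{theorem}[Faithfulness]
\label{thm:faithful}
With the parameters \eqref{eq:params}, the table $Z$ has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Averaged over the key, $Z$ is exactly standard.
\item $Z$ is $(L,\eps)$-faithful.
\item For every measurable $f$ with values in $[0,1]$,
\[
\Prob\Big(\E[f(Z)\mid K]<\E f(Z)-\eps\max\{\E f(Z),e^{-L}\}\Big)\le e^{-b}.
\]
\end{enumerate}
\end{theorem}

By (i), the residual race remains exactly distortion-free and keeps its acceptance rate.
The other two parts give guarantees for the deployed key.

\begin{corollary}
\label{cor:use}
Run any generator on the tables \eqref{eq:merge}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every prompt, verifier and $k\le e^L$, we have $\E|\pass_K@k-\pass@k|\le\eps$.
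\item Let $\mathcal F$ be a finite family of (prompt, verifier) pairs, fixed before the key is drawn.
With probability at least $1-2|\mathcal F|e^{-b}$ over the key, every pair in $\mathcal F$ satisfies
\[
\pass_K@k\ge\pass@k-\eps\quad\text{for all }k\le e^L,
\qquad
|\pass_K@1-\pass@1|\le\eps .
\]
\item Averaged over the key, the joint law of $q$ answers is within total variation $q^2/(2B)$ of that of answers generated from independent standard tables.
\end{enumerate}
\end{corollary}

With the verifiers ``reward at least $t$'', part (i) controls the law of the best reward among $k$ answers.
Part (iii) controls the expected Self-BLEU.
In part (ii), $\mathcal F$ may contain all pairs with a $d$-bit description.
Taking $b=d$ then costs only $\ln d$ nats in \eqref{eq:cost}.
Since the conclusion holds for the whole family at once, it also holds for a member picked by someone who knows the key, as happens when keys are published~\cite{milis}.

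\subsection{Detection}
\label{sec:detect}

Let $p$ be any p-value.
Given a text $y$, the detector finds the path of highest linear score in each bank, rebuilds its table, and applies $p$:
\begin{equation}
\label{eq:detector}
\hat\theta_i\in\argmax_\theta\sum_{\ell\in\Z_s}z\big(G_{i,\ell,\theta[\ell]},y\big),
\qquad
\hat p(y)=N\min_{i\le B}\,p\big(Z_{i,\hat\theta_i},y\big).
\end{equation}
We compare $\hat p$ with $p(Z,y)$, which uses the answer's true table.
By Theorem~\ref{thm:faithful}(i), the latter behaves exactly as in the single-key watermark at full strength, which has no diversity at all.

A random text $Y$ is \emph{key-blind} if, given $(i,\theta)$, the table $Z$ and the other banks, it is independent of bank $i$.
This includes every rewriting of the answer by an editor who knows the model and the prompt but not the key: substitutions, insertions, deletions, cropping and paraphrase.
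If the editor also sees $q$ other answers, the failure probability below grows by at most $q/B$, the chance that one of them uses bank $i$.

\begin{theorem}[Detection]
\label{thm:detect}
With the parameters \eqref{eq:params}, let
\[
\Lambda=\frac{1+\lambda}{\rho^2}\,(s+m)\ln2=(1+\lambda)^2L+O\Big(\frac1\lambda\log\frac L\eps\Big).
\]
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every fixed text $y$ and every $\alpha$, $\Prob(\hat p(y)\le\alpha)\le\alpha$.
\item Computing $\hat p$ takes $b\,(L/\eps)^{O(1/\lambda)}$ linear scores, evaluations of $p$ and arithmetic operations.
\item For every key-blind $Y$,
\[
\Prob\Big(z(Z,Y)\ge\sqrt{2\Lambda}\ \text{ and }\ \hat p(Y)>N\,p(Z,Y)\Big)\le\eps .
\]
\item If $\rho=1$ and $p=\Phi(-z)$, then $\hat p(y)\le N\,p(Z,y)$ for every key, path and text.
\end{enumerate}
\end{theorem}

At the default $\rho$, part (iii) gives the loss of $L+O(1)$ nats announced in the introduction, with $1+\delta=(1+\lambda)^2$.
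Part (iv) raises the loss to $(1+\lambda)L+O(1)$.
In exchange, it has no threshold and no failure probability, and it makes no assumption on the editor.

\section{Optimality}
\label{sec:optimal}

\subsection{No key schedule pays less}

Let $Y$ be a random text and let $T$ be what the detector holds.
We write $\Pow_T(\alpha)$ for the supremum of $\E\varphi(T,Y)$ over all tests $\varphi\in[0,1]$ such that $\E\varphi(T,y)\le\alpha$ for every fixed text $y$.
No limit is placed on their running time.

\begin{theorem}[The price of faithfulness]
\label{thm:converse}
Let $K\to Z\to Y$ be any Markov chain in which $Z$ is $(L,\eps)$-faithful and $Y$ takes countably many values.
For every $\alpha\in(0,1)$,
\begin{equation}
\label{eq:converse}
\Pow_K(\alpha)\le\Pow_Z\Big(\frac{2\alpha e^{-L}}{\eps}\Big)+2\eps+\alpha+2e^{-L}.
\end{equation}
\end{theorem}

Take $Z$ to be the table.
By Proposition~\ref{prop:pass}, a key schedule that preserves pass@$k$ for all generators makes the table faithful.
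The theorem says that any power it achieves at false-positive rate $\alpha$ was already available, up to the small additive terms, at a rate $\eps e^L/2$ times smaller.
This holds for each generator, each law of the prompt and of the model, and each edit.
The loss in Theorem~\ref{thm:detect}(iii) is therefore optimal on every instance, up to an additive constant.

Taking $Z$ to be the answer itself gives a bound for all watermarks, including those that use no table.

\begin{corollary}
\label{cor:surprisal}
Let a watermark produce an $(L,\eps)$-faithful answer $X$ with law $P$, and let $Y=X$. Then
\[
\Pow_K(\alpha)\le\Prob\Big(-\ln P(X)>L+\ln\frac{\eps^2}{\alpha}\Big)+4\eps+\alpha+2e^{-L}.
\]
\end{corollary}

This complements the bound of TextSeal2 that the expected evidence of a token is at most the entropy removed from it~\cite[Proposition~3]{textseal2}.

\begin{remark}[High-entropy text]
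\label{rem:tight}
Let the model emit $n$ uniform tokens out of $V$, with $n$ fixed, $V\to\infty$ and windows padded by a start symbol.
Put $H=n\ln V$ and $L=cH$, where $c>0$ and $(1+\lambda)^2c<1$.
Gumbel-max selects the largest of $V$ Gaussians at each step, so $z^2/2=(1+o(1))H$ in probability.
By Theorem~\ref{thm:detect}, trellis merging has evidence $(1-c-o(1))H$ with probability at least $1-\eps-o(1)$.
By Corollary~\ref{cor:surprisal}, no faithful watermark reaches a larger multiple of $H$ with probability above $4\eps+o(1)$.
\end{remark}

\subsection{Token-by-token randomisation pays a factor}

Call a scheme \emph{token-by-token} if it has the following form.
The key assigns i.i.d.\ variables $\xi_{\mathbf w}$ to windows, which have length at least one and are padded by a start symbol.
At a new window, the token is drawn with fresh randomness from a law $\kappa(\cdot\mid\xi_{\mathbf w},\vec p)$ whose mean over $\xi_{\mathbf w}$ is $\vec p$.
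At a repeated window, it is drawn from $\vec p$.
With this masking rule and without speculation, the class contains the coin flip of TextSeal, the copula of TextSeal2, textGrain and SynthID-Text, at every strength.

\begin{proposition}
\label{prop:token}
Let the model emit $n$ uniform tokens out of $V\ge2$, let $H=n\ln V$, and suppose that $j=\lfloor L/\ln V\rfloor$ lies between $1$ and $\min(n,V)$.
If the answer $X$ of a token-by-token scheme is $(L,\eps)$-faithful with $\eps\le1$, then $I(K;X)\le8\eps H/j$.
Consequently, a test with power at least $\frac12$ and false-positive rate $\alpha$ has $\ln(1/\alpha)\le16\eps H/j+2\ln2$.
\end{proposition}

These schemes must weaken every token to protect the first few, so their loss grows with the length of the answer.
A path drawn once per answer is paid for once.

\subsection{A numerical example}
\label{sec:example}

The parameters \eqref{eq:params} are chosen for short proofs, and the underlying bounds allow much smaller ones.
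Take $L=30$, that is $k\approx10^{13}$, with $\lambda=1$, $\rho^2=\frac12$, $s=44$, $m=11$ and $B=200$.
Every event of probability at least $e^{-30}$ then has a relative standard deviation below $10\%$ over keys.
The detector searches $3.5\cdot10^{15}$ virtual keys by scoring $1.8\cdot10^7$ tables, and it gives up $36$ nats.
On a key-blind text with $z\ge18$, it finds the path with probability above $99\%$ (Appendix~\ref{app:alg}).

\section{Conclusion}

Preserving pass@$k$ under the deployed key, for every generator, costs $\ln k$ nats of evidence up to a constant.
Once the linear score slightly exceeds that cost, a detector that scores a number of keys polynomial in $\ln k$ pays no more.
The construction changes only how TextSeal2 obtains its Gaussian values, so exactness and speculative acceptance carry over.

\paragraph{Limitations.}
The results are theoretical, and we report no experiments.
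The degree of the polynomial grows as $1/\lambda$.
The threshold is stated for the linear score even when the final test is nonlinear.
Robustness is inherited from the underlying watermark and is not improved, so a paraphrase that removes one removes the other.

The running time is polynomial in $1/\eps$, and we do not claim cryptographic undetectability.
The simultaneous guarantee of Corollary~\ref{cor:use}(ii) is relative only from below: an increase in the probability of a rare event is bounded only additively.
It also needs the ideal PRF, since a verifier long enough to contain a real PRF's seed could run the detector.

Finally, optimality on every instance is among schemes that make the table faithful.
A scheme that makes only the answer faithful obeys Corollary~\ref{cor:surprisal}, but it might pay less on low-entropy text.

\begin{thebibliography}{99}\small
\bibitem{aaronson} S.~Aaronson and H.~Kirchner. Watermarking GPT outputs. 2023.
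\bibitem{ideal} O.~Alrabiah, P.~Ananth, M.~Christ, Y.~Dodis and S.~Gunn. Ideal pseudorandom codes. arXiv:2411.05947, 2024.
\bibitem{aremu} T.~Aremu et al. Mitigating watermark forgery in generative models via randomized key selection. arXiv:2507.07871, 2025.
\bibitem{monkeys} B.~Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.
\bibitem{codex} M.~Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.
\bibitem{prc} M.~Christ and S.~Gunn. Pseudorandom error-correcting codes. \emph{CRYPTO}, 2024.
\bibitem{cgz} M.~Christ, S.~Gunn and O.~Zamir. Undetectable watermarks for language models. \emph{COLT}, 2024.
\bibitem{valid} N.~Dao, X.~Wu, Z.~S.~Wu and A.~Block. Are AI watermarks valid? arXiv:2611.41706, 2026.
\bibitem{synthid} S.~Dathathri et al. Scalable watermarking for identifying large language model outputs. \emph{Nature}, 2024.
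\bibitem{irec} G.~Flamich, M.~Havasi and J.~M.~Hern\'andez-Lobato. Compressing images by encoding their latent representations with relative entropy coding. \emph{NeurIPS}, 2020.
\bibitem{automark} T.~Gloaguen et al. AutoMark. 2026. As described in~\cite{textseal2}.
\bibitem{solo} Z.~Guo et al. SOLO: Towards sample-faithful and detectable LLM watermarking under repeated sampling via content-anchored single-owner contexts. arXiv:2611.34190, 2026.
\bibitem{hayashi} M.~Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. \emph{IEEE Trans.\ Inf.\ Theory}, 2011.
\bibitem{sparc} A.~Joseph and A.~R.~Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. \emph{IEEE Trans.\ Inf.\ Theory}, 2012.
\bibitem{kr} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
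\bibitem{kuditipudi} R.~Kuditipudi, J.~Thickstun, T.~Hashimoto and P.~Liang. Robust distortion-free watermarks for language models. \emph{TMLR}, 2024.
\bibitem{textgrain} Li et al. textGrain: Entropy-calibrated watermarking for language model text. arXiv:2612.12290, 2026.
\bibitem{tail} H.~H.~Ma and J.~K.~Wolf. On tail biting convolutional codes. \emph{IEEE Trans.\ Commun.}, 1986.
\bibitem{milis} G.~Milis, T.~Sander, T.~Sou\v{c}ek, H.~Huang and P.~Fernandez. Could LLM watermark detection be public? arXiv:2610.12106, 2026.
\bibitem{nelson} E.~Nelson. The free Markoff field. \emph{J.\ Funct.\ Anal.}, 1973.
\bibitem{textseal} T.~Sander et al. TextSeal: A localized LLM watermark for provenance \& distillation protection. arXiv:2605.12456, 2026.
\bibitem{textseal2} T.~Sander, P.~Fernandez et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026.
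\bibitem{block} Z.~Sun et al. Block verification accelerates speculative decoding. \emph{ICLR}, 2025.
\bibitem{sparcrd} R.~Venkataramanan and S.~Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. \emph{IEEE Trans.\ Inf.\ Theory}, 2017.
\bibitem{viterbi} A.~J.~Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Trans.\ Inf.\ Theory}, 1967.
\bibitem{collisions} Y.~Wu et al. Distortion-free watermarks are not truly distortion-free under watermark key collisions. arXiv:2406.02603, 2024.
\bibitem{wyner} A.~D.~Wyner. The common information of two dependent random variables. \emph{IEEE Trans.\ Inf.\ Theory}, 1975.
\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We use the Gaussian tail bound $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$, and the following theorem of Nelson~\cite{nelson}.
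For a standard table $Z'$ and $\sigma\in[0,1]$, let $T_\sigma F(g)=\E F(\sigma g+\sqrt{1-\sigma^2}\,Z')$.
Then, in every dimension and with norms taken under the standard Gaussian law,
\begin{equation}
\label{eq:nelson}
\|T_\sigma F\|_q\le\|F\|_p\qquad\text{if }1<p\le q<\infty\text{ and }\sigma^2\le\frac{p-1}{q-1}.
\end{equation}

\subsection{Faithfulness and pass@$k$}

\begin{proof}[Proof of Proposition~\ref{prop:pass}]
Let $g(t)=1-(1-t)^k$ and $\bar a=\max\{a,e^{-L}\}$.
We may assume $a>0$, since otherwise $A=0$ almost surely.
The function $g$ is increasing and concave on $[0,1]$ with $g(0)=0$.
Every chord through $a$ therefore has slope at most $g(a)/a\le\min\{k,1/a\}$.
For $k\le e^L$, this gives
\begin{equation}
\label{eq:chord}
|g(A)-g(a)|\le|A-a|/\bar a ,
\end{equation}
and the first claim follows from \eqref{eq:faithful}.

For the converse, each $f$ in Definition~\ref{def:faithful} is the acceptance probability of a verifier.
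Take $k=\lfloor1/\bar a\rfloor$, so that $1/(2\bar a)\le k\le e^L$.
On $[0,a]\subseteq[0,1/k]$ we have $g'(t)=k(1-t)^{k-1}\ge k/e$.
Hence $\E|A-a|=2\,\E(a-A)_+\le2e\eps/k\le4e\,\eps\bar a\le11\eps\bar a$.
\end{proof}

\subsection{Sampling by a trellis}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We drop the bank index.
Since $\E W^{1+\lambda}=2^{-s}\sum_\theta\E[F(Z_\theta)W^\lambda]$, it suffices to bound $\E[F(Z_\theta)W^\lambda]$ for a fixed path $\theta$.
Say that $\theta'$ \emph{shares} section $\ell$ if $\theta'[\ell]=\theta[\ell]$.
Only $\theta$ itself shares all sections.
For $S\subsetneq\Z_s$, let $\pi(S)$ be the fraction of all paths whose set of shared sections is exactly $S$.

\emph{Step 1: condition on the keys of one path.}
Let $\mathcal G$ be generated by $\eta_\theta$ and the tables $G_{\ell,\theta[\ell]}$, $\ell\in\Z_s$.
For nonempty $S\subsetneq\Z_s$, put
\[
r_S=\frac{\rho^2|S|}{s},\qquad
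U_S=\frac1{\sqrt{|S|}}\sum_{\ell\in S}G_{\ell,\theta[\ell]},\qquad
F_S=T_{\sqrt{r_S}}F(U_S),
\]
and put $F_\emptyset=1$.
If $\theta'$ shares exactly $S$, then $Z_{\theta'}$ is $\sqrt{r_S}\,U_S$ plus a Gaussian table of variance $1-r_S$ that is independent of $\mathcal G$.
So $\E[F(Z_{\theta'})\mid\mathcal G]=F_S$, and this also holds for $S=\emptyset$.
In the same way, $\E[F(Z_\theta)\mid U_S]=F_S$.

The map $x\mapsto x^\lambda$ is concave and subadditive, so
\[
\E[W^\lambda\mid\mathcal G]
\le\Big(2^{-s}F(Z_\theta)+\sum_S\pi(S)F_S\Big)^\lambda
\le2^{-\lambda s}F(Z_\theta)^\lambda+\sum_S\pi(S)^\lambda F_S^\lambda .
\]
Multiply by $F(Z_\theta)$ and take expectations.
Using $F\le e^L$ and $\E F(Z_\theta)=1$, we get
\begin{equation}
\label{eq:step1}
\E[F(Z_\theta)W^\lambda]\le(e^L2^{-s})^\lambda+\sum_{S\subsetneq\Z_s}\pi(S)^\lambda\,\E F_S^{1+\lambda}.
\end{equation}

\emph{Step 2: the gain from shared sections.}
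For nonempty $S$, apply \eqref{eq:nelson} with $q=1+\lambda$ and $p=1+\lambda r_S$.
Since $\|F\|_p^p\le e^{(p-1)L}$,
\[
\E F_S^{1+\lambda}\le\|F\|_p^{q}\le e^{(p-1)Lq/p}\le e^{\lambda(1+\lambda)r_SL}\le2^{\lambda|S|}.
\]
The last inequality is the hypothesis $s\ln2\ge(1+\lambda)\rho^2L$.

\emph{Step 3: the cost of shared sections.}
If $m\ge s$, a path $\theta'\ne\theta$ shares no section, and only $S=\emptyset$ contributes.
Otherwise, the positions where $\theta'\ne\theta$ agrees with $\theta$ form maximal cyclic runs, each followed by a disagreement.
A section is shared exactly when its $m$ bits lie in one run.
So a maximal arc of $S$ of length $d$ corresponds to a run of length $d+m-1$ with the same starting point.
Together with the disagreement that follows, this fixes $d+m$ bits of $\theta'$.
Distinct arcs fix disjoint sets of bits.
Thus, if $S$ has $j\ge1$ maximal arcs,
\[
\pi(S)\le2^{-|S|-jm}.
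\]

\emph{Step 4: sum.}
By Steps 2 and 3, a set with $j\ge1$ arcs contributes at most $2^{-\lambda jm}$ to \eqref{eq:step1}.
Such a set is determined by its $2j$ boundaries and by a choice of side, so there are at most $2\binom s{2j}\le2s^{2j}/(2j)!$ of them.
The empty set contributes at most $1$.
The sum in \eqref{eq:step1} is therefore at most
\[
1+2\sum_{j\ge1}\frac{(s\,2^{-\lambda m/2})^{2j}}{(2j)!}=2\cosh\big(s\,2^{-\lambda m/2}\big)-1.\qedhere
\]
\end{proof}

\subsection{What one key preserves}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
Given $(i,\theta)$, the table \eqref{eq:merge} combines independent standard tables with squared weights that sum to $1$.
This proves (i).

Fix $f$, let $\bar a=\max\{\E f(Z),e^{-L}\}$, and put $W_i=2^{-s}\sum_\theta f(Z_{i,\theta})/\bar a$.
The $W_i$ are i.i.d., their mean is $\E f(Z)/\bar a\le1$, and their average is $\overline W=\E[f(Z)\mid K]/\bar a$.

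\emph{Step 1: truncation.}
The function $f/\bar a$ is at most $e^L$ and has mean at most $1$.
For a suitable $t\in[0,1]$, it is dominated by $F=(1-t)f/\bar a+te^L$, which is at most $e^L$ and has mean $1$.
By \eqref{eq:params}, $s\,2^{-\lambda m/2}\le1$ and $2^s\ge e^L$.
Lemma~\ref{lem:moment} then gives $\E W_i^{1+\lambda}\le2\cosh1<4$.
Let $\tau=(16/\eps)^{1/\lambda}$ and $R_i=\min\{W_i,\tau\}$, with average $\overline R$. Then
\[
\E(W_i-R_i)\le4\tau^{-\lambda}=\frac\eps4,\qquad
\E R_i^2\le\tau,\qquad
B\ge\frac{4b\tau}{\eps^2}.
\]

\emph{Step 2: part (ii).}
By the triangle and Cauchy--Schwarz inequalities,
\[
\E|\overline W-\E\overline W|
\le\E|\overline R-\E\overline R|+2\,\E(W_1-R_1)
\le\sqrt{\tau/B}+\eps/2\le\eps .
\]

\emph{Step 3: part (iii).}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{-hR_i}\le\exp(-h\,\E R_i+h^2\tau/2)$ for all $h\ge0$.
Chernoff's bound gives $\Prob(\overline R\le\E\overline R-x)\le\exp(-Bx^2/(2\tau))$.
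If $\overline W<\E\overline W-\eps$, then $\overline R<\E\overline R-3\eps/4$.
This has probability at most $\exp(-9B\eps^2/(32\tau))\le e^{-b}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:use}]
Part (i) combines Theorem~\ref{thm:faithful}(ii) and Proposition~\ref{prop:pass}.

For (ii), let $f(Z)$ be the acceptance probability of a pair, given the table.
Apply Theorem~\ref{thm:faithful}(iii) to $f$ and to $1-f$, and take a union bound over $\mathcal F$.
Outside the exceptional event, $a-\eps\bar a\le A\le a+\eps$ for every pair.
The claims follow from \eqref{eq:chord} and the monotonicity of $g$.

For (iii), the $q$ answers use distinct banks except with probability at most $q^2/(2B)$.
Given distinct banks, their tables are independent and standard.
\end{proof}

\subsection{Detection}
\label{app:detect}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
\emph{(i) Validity.}
If $\hat p(y)\le\alpha$, one of the $N$ standard tables $Z_{i,\theta}$ has $p(Z_{i,\theta},y)\le\alpha/N$.
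A union bound concludes.

\emph{(ii) Running time.}
The detector first computes $Bs2^m$ linear scores.
In each bank, it fixes the first $m-1$ bits of the path in every possible way.
For each choice, it maximises by dynamic programming over the sections, with the last $m-1$ bits as the state.
If $m\ge s$, it lists the paths instead.
This takes $O(Bs4^m)$ operations, followed by $B$ evaluations of $p$.
By \eqref{eq:params}, all these counts are $b(L/\eps)^{O(1/\lambda)}$.

\emph{(iv) The linear test.}
For $\rho=1$, the path $\hat\theta_i$ maximises $z(Z_{i,\theta},y)$ over $\theta$, so it minimises the p-value in its bank.

\emph{(iii) Step 1: the law of the scores.}
Condition on $(i,\theta)$, $Z$, the other banks and $Y$, and suppose that $z=z(Z,Y)\ge\sqrt{2\Lambda}$.
It suffices to show that $\hat\theta_i\ne\theta$ has conditional probability at most $\eps$.

Because $Y$ is key-blind, bank $i$ has the law of independent standard tables conditioned on the combination $Z$.
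Put $\zeta_{\ell,c}=z(G_{i,\ell,c},Y)$.
The tables off the path do not enter $Z$, so the $\zeta_{\ell,c}$ with $c\ne\theta[\ell]$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the other scores.
Each table on the path has covariance $\rho/\sqrt s$ times the identity with $Z$.
So the sum of $\zeta_{\ell,\theta[\ell]}$ over any $d$ sections is Gaussian, with mean $\mu d$ and variance at most $d$, where
\begin{equation}
\label{eq:mu}
\mu=\frac{\rho z}{\sqrt s},\qquad \frac{\mu^2s}{2}\ge(1+\lambda)(s+m)\ln2 .
\end{equation}

\emph{(iii) Step 2: detours.}
Let $\theta'\ne\theta$.
Its unshared sections form either the whole cycle or a union of maximal arcs.
We call each such piece $I$, with the labels of $\theta'$ on it, a \emph{detour}.
If $\theta'$ scores at least as high as $\theta$, one of its detours satisfies
\begin{equation}
\label{eq:detour}
\sum_{\ell\in I}\zeta_{\ell,\theta'[\ell]}\ge\sum_{\ell\in I}\zeta_{\ell,\theta[\ell]} .
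\end{equation}

Consider an arc $I=\{t+1,\dots,t+d\}$ with $d<s$.
Its labels read the bits $t+1,\dots,t+d+m-1$.
Sections $t$ and $t+d+1$ are shared, so among these bits only $t+m,\dots,t+d$ can differ from those of $\theta$.
At least one does differ.
Hence $d\ge m$, and $I$ carries at most $2^{d-m+1}$ detours.
The whole cycle, for which $d=s$, carries at most $2^s$.

Let $\gamma=\frac m2\ln2$.
Put $x=d\ln2$ for an arc and $x=(s+m)\ln2$ for the whole cycle.
In both cases, $x\ge2\gamma$, the set $I$ carries at most $2e^{x-2\gamma}$ detours, and $\mu^2d/2\ge(1+\lambda)x$ by \eqref{eq:mu}.

\emph{(iii) Step 3: a separating threshold.}
Let $T=\sqrt{2d(x-\gamma)}$.
The left side of \eqref{eq:detour} is $\mathcal N(0,d)$.
It reaches $T$ for some detour on $I$ with probability at most $2e^{x-2\gamma}\cdot\frac12e^{-(x-\gamma)}=e^{-\gamma}$.

By Cauchy--Schwarz, $\sqrt{x-\gamma}+\sqrt{\lambda\gamma}\le\sqrt{(1+\lambda)x}$, so $\mu d-T\ge\sqrt{2d\lambda\gamma}$.
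The right side of \eqref{eq:detour} is therefore at most $T$ with probability at most $e^{-\lambda\gamma}$.

There are at most $s^2$ sets $I$.
So \eqref{eq:detour} holds for some detour with probability at most $2s^2e^{-\lambda\gamma}=2s^22^{-\lambda m/2}\le\eps$.
\end{proof}

\subsection{The price of faithfulness}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $Q$ be the law of $Y$.
For $Q(y)>0$, define the likelihood ratio $\ell_y(Z)=\Prob(Y=y\mid Z)/Q(y)$.
Then $\E\ell_y(Z)=1$, and $\sum_yQ(y)\ell_y(Z)=1$ almost surely.
Put $J=\lceil\eps/\alpha\rceil$ and $\tau=Je^L/2$.
Let $\varphi$ be a test based on $K$ with false-positive rate at most $\alpha$.

\emph{Step 1: remove large likelihood ratios.}
By Markov's inequality, the test $\mathbf 1\{\ell_y(Z)>\tau\}$ has false-positive rate at most $1/\tau\le2\alpha e^{-L}/\eps$.
Let $g_y=\ell_y\mathbf 1\{\ell_y\le\tau\}$.
The Markov property gives $\Prob(Y=y\mid K,Z)=Q(y)\ell_y(Z)$, so
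\[
\E\varphi(K,Y)\le\Pow_Z(2\alpha e^{-L}/\eps)+R,
\qquad
R=\sum_yQ(y)\,\E[g_y(Z)\varphi(K,y)].
\]

\emph{Step 2: pool independent texts.}
A single $g_y/\tau$ is too rare for faithfulness to control, so we add $J$ of them.
Draw $Y_1,\dots,Y_J$ i.i.d.\ from $Q$, independently of $(K,Z)$.
Put $g=\sum_ig_{Y_i}$, $h=\min\{g,2\tau\}$ and $\psi(K)=\max_i\varphi(K,Y_i)$. Then
\[
JR\le\E[g(Z)\psi(K)]\le\E[h(Z)\psi(K)]+\E\,(g(Z)-2\tau)_+ .
\]
Each $g_{Y_i}$ is at most $\tau$, so $(g-2\tau)_+\le\sum_ig_{Y_i}\mathbf 1\{g-g_{Y_i}>\tau\}$.
Given $Z$, the $g_{Y_i}(Z)$ are independent and have means at most $1$.
Markov's inequality yields $\E(g(Z)-2\tau)_+\le J^2/\tau=2Je^{-L}$.

\emph{Step 3: apply faithfulness.}
Condition on $Y_1,\dots,Y_J$.
Then $\bar h=\E h(Z)\le J$ and $\E\psi(K)\le J\alpha$.
By \eqref{eq:faithful} applied to $h/(2\tau)$,
\[
\E[h(Z)\psi(K)]
\le\bar h\,\E\psi(K)+\E\big|\E[h(Z)\mid K]-\bar h\big|
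\le J^2\alpha+\eps\max\{\bar h,2\tau e^{-L}\}
=J^2\alpha+\eps J .
\]
Hence $R\le J\alpha+\eps+2e^{-L}$, and $J\alpha\le\eps+\alpha$ gives \eqref{eq:converse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:surprisal}]
Apply Theorem~\ref{thm:converse} with $Z=X=Y$.
A test based on $X$ with false-positive rate $\alpha'$ satisfies $P(y)\varphi(y,y)\le\alpha'$ for each $y$.
At most $e^h$ texts have $P(y)\ge e^{-h}$, so
\[
\Pow_X(\alpha')\le\Prob(-\ln P(X)>h)+\alpha'e^h .
\]
With $\alpha'=2\alpha e^{-L}/\eps$ and $h=L+\ln(\eps^2/\alpha)$, the last term is $2\eps$.
\end{proof}

\subsection{Token-by-token schemes}

\begin{proof}[Proof of Proposition~\ref{prop:token}]
With $\vec p$ uniform, let $U_v=V\kappa(v\mid\xi,\vec p)$, which lies in $[0,V]$ and has mean $1$.
Put $h_v=1-\E\sqrt{U_v}=\frac12\E(\sqrt{U_v}-1)^2$, and let $\bar h$ be the average of $h_v$ over tokens.

\emph{Step 1: faithfulness makes each step weak.}
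Consider the prefix formed by the $j$ distinct tokens with the largest $h_v$.
Its probability is $V^{-j}\ge e^{-L}$.
The $j$ windows read along it end in distinct symbols, so they are all new.
The ratio $W$ of its probability given $K$ to $V^{-j}$ is thus a product of independent factors, and $\E\sqrt W=\prod_v(1-h_v)\le e^{-j\bar h}$, with the product over these $j$ tokens.
By faithfulness,
\[
\E\sqrt W\ge\E\min\{W,1\}=1-\tfrac12\E|W-1|\ge1-\eps/2\ge e^{-\eps}.
\]
Hence $\bar h\le\eps/j$.

\emph{Step 2: from Hellinger distance to information.}
We use the standard bound
\begin{equation}
\label{eq:hell}
u\ln u-u+1\le(2+\ln V)(\sqrt u-1)^2,\qquad 0\le u\le V .
\end{equation}
To check it, put $t=\sqrt u$.
For $t\le1$, it suffices that $2t^2\ln t\le(t-1)(3t-1)$, which follows from $\ln t\le(t-1)-\frac12(t-1)^2$.
For $t\ge1$, we have $\ln V\ge2\ln t$, so it suffices that $2(2t-1)\ln t\le(t-1)(3t-1)$.
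This follows from $\ln t\le\frac12(t-1/t)$.
By \eqref{eq:hell},
\[
\Delta:=\frac1V\sum_v\E[U_v\ln U_v]\le2(2+\ln V)\,\bar h\le\frac{8\eps\ln V}{j}.
\]

\emph{Step 3: sum over positions.}
At a new window, $\xi_{\mathbf w}$ is independent of the prefix.
So $X$ is uniform, and
\[
I(K;X)=\sum_{t=1}^n\E\ln\big(V\,\Prob(X_t\mid X_{<t},K)\big).
\]
Given the prefix, a term has mean $\Delta\ge0$ at a new window and is $0$ at a repeated one.
Thus $I(K;X)\le n\Delta\le8\eps H/j$.
Finally, the data-processing inequality applied to a test of power at least $\frac12$ gives $I(K;X)\ge\frac12\ln(1/\alpha)-\ln2$.
\end{proof}

\section{Algorithm and numerical example}
\label{app:alg}

\begin{algorithm}[h]
\caption{Trellis merging}
\begin{algorithmic}[1]
\Procedure{Generate}{prompt}
\State draw a bank $i\le B$ and a path $\theta\in\{0,1\}^s$ uniformly
\State run the generator, computing entries of $Z_{i,\theta}$ by \eqref{eq:merge} as it reads them
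\EndProcedure
\Procedure{Detect}{text $y$}
\For{$i=1,\dots,B$}
\State $\zeta_{\ell,c}\gets z(G_{i,\ell,c},y)$ for every section $\ell$ and label $c$
\State $\hat\theta_i\gets\argmax_\theta\sum_\ell\zeta_{\ell,\theta[\ell]}$ \Comment{dynamic programming}
\State $p_i\gets p(Z_{i,\hat\theta_i},y)$ \Comment{any existing test}
\EndFor
\State \Return $B\,2^s\min_ip_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{The example of Section~\ref{sec:example}.}
Since $44\ln2>30$, Lemma~\ref{lem:moment} applies with $\lambda=1$ and gives
\[
\E W^2\le2\cosh(44\cdot2^{-5.5})-1+e^{30}2^{-44}<2.64 .
\]
The average over $200$ banks has standard deviation below $\sqrt{1.64/200}<0.1$.
The detector scores $200\cdot44\cdot2^{11}\approx1.8\cdot10^7$ tables, and $\ln N=\ln200+44\ln2<36$.

For decoding, use the law of the scores and the count of detours from Appendix~\ref{app:detect}, neither of which needs \eqref{eq:params}.
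For a detour of length $d$, the right side of \eqref{eq:detour} minus the left side is Gaussian with mean $\mu d$ and variance at most $2d$.
So the detour satisfies \eqref{eq:detour} with probability at most $\frac12e^{-\mu^2d/4}$.
For $z\ge18$ we have $\mu^2\ge162/44$, and the union bound is
\[
2^{s-1}e^{-\mu^2s/4}+s\sum_{d\ge m}2^{d-m}e^{-\mu^2d/4}<0.01 .
\]

\end{document}
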